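# A short proof of the equilibrium theorem for duopolistic platform competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-sided market of Sood, Kulkarni and Moharir. Two platforms each choose a low or a high price, loyalty splits the customers between them in a fixed ratio, and users are allocated so as to maximize their aggregate utility. We keep the original assumptions, chiefly strictly monotone supply and demand and a sufficiently large disutility for unmatched customers. Under them we give a short, self-contained proof that the throughput game and the revenue game have a pure strategy Nash equilibrium for every loyalty in $(0,1)$, and we recover the full characterization of these equilibria. One inequality solves the allocation problem, and one potential function handles both games in all market conditions.

## 1 Introduction and related work

Ride-hailing platforms and similar intermediaries compete for customers and for freelance workers at once. Sood, Kulkarni and Moharir [1] model this as a game between two platforms, whose payoffs come from a lower level problem that allocates the users. Their main result is that a pure strategy Nash equilibrium (NE) exists for every value of customer loyalty, whether the platforms seek throughput or revenue. They also give necessary and sufficient conditions for each pair of prices to be a NE. We reprove all of this under the same hypotheses (Assumptions 1–3 below).

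To our knowledge, the only earlier proof is the one in [1], which extends a conference version on throughput alone. It solves the allocation problem through two lemmas, each with several cases. It then treats six games separately, one for each objective and each position of the market clearing price. For revenue, existence takes two further arguments. One is a nested case analysis of the parameters. The other enumerates the payoff orderings of a $2\times2$ game and excludes the two cyclic ones.

Our proof has three steps.

1. A single inequality shows that Platform $i$ serves a fixed share of a common volume $T(p_1,p_2)$, where $p_1,p_2$ are the prices.
2. Its revenue is therefore a constant times $p_iT$. Multiplying by the rival's price leaves its incentives unchanged, so both platforms act as if maximizing $p_1p_2T$. Any maximizer is a NE. For throughput, $T$ itself plays this role.
3. Comparing the four values of this function gives every equilibrium condition. The market condition enters only through the values of the parameters.

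The model, the allocation formula and the equilibrium conditions are due to [1], which also notes that the two throughputs are proportional. The device in Step 2 is a known one: $p_1p_2T$ is an *ordinal potential* in the sense of Monderer and Shapley [2], who use a product of the same form for Cournot competition. Nocke and Schutz [3] use ordinal potentials to prove existence in multiproduct pricing games. What we add is the inequality in Step 1, the observation that the present games have such a potential, and the resulting uniform derivation. No result from these papers is used without proof.

Sections 2 and 3 set up the model and solve the allocation problem. Sections 4 and 5 state the theorems for throughput and revenue, whose common proof forms the Appendix. Section 6 matches them with the statements of [1], and Section 7 concludes.

## 2 Problem setting

The model is that of [1]. Platform $i\in\{1,2\}$ charges $p_i$ per transaction and pays the worker $\gamma p_i$, where $0<\gamma<1$. We always write $j$ for the platform other than $i$. The *loyalty* $\beta\in(0,1)$ fixes the platforms' shares of the customers,
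$$\beta_1=\beta,\qquad \beta_2=1-\beta .$$

### 2.1 Supply and demand

For $p>0$, let $c(p)\ge0$ be the demand at price $p$ and $w(p)\ge 0$ the supply of workers at wage $p$.

**Assumption 1 (Supply and demand).** The function $c$ is strictly decreasing, $w$ is strictly increasing, and $c(p_{\rm bal})=w(\gamma p_{\rm bal})$ at some price $p_{\rm bal}$. Each platform chooses between two prices $0<p_{\rm L}<p_{\rm H}$.

Being nonnegative and strictly monotone, $c$ and $w$ are positive. We call the two strategies L and H, and list Platform 1's strategy first.

### 2.2 Platform's objective

If $c_i$ customers and $w_i$ workers join Platform $i$, its *throughput* is $n_i=\min\{c_i,w_i\}$ and its *revenue* is $(1-\gamma)p_in_i$. These are its payoffs in the two games. A pair of prices is a NE if neither platform gains strictly by changing its own price.

### 2.3 Users' objective

A match at Platform $i$ gives the worker and the customer a joint utility $u_i=u_i(p_i)$. An unmatched worker loses $d_w$ and an unmatched customer loses $d_c$.

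**Assumption 2 (Utility of users).** At every pair of available prices, $u_1,u_2,d_w,d_c>0$.

In [1], $u_i$ is a sum of two surpluses that are each assumed positive. We need only the sign of the sum.

## 3 Allocation of users

Given the prices, the real numbers $c_1,c_2,w_1,w_2$ solve
$$
\begin{aligned}
\max\quad & W=\sum_{k=1}^2\big[u_kn_k-d_w(w_k-n_k)-d_c(c_k-n_k)\big]\\
\text{s.t.}\quad & 0\le c_k\le c(p_k),\qquad 0\le w_k\le w(\gamma p_k)\qquad (k=1,2),\\
& c_1+c_2\le c(\min\{p_1,p_2\}),\qquad w_1+w_2\le w(\gamma\max\{p_1,p_2\}),\\
& c_1=\beta(c_1+c_2).
\end{aligned}\tag{S}
$$

As in [1], leaving a customer unserved is taken to be costly.

**Assumption 3 (Disutility of customers).** At every pair of available prices, $\beta_id_c>\beta_ju_j$ for $i=1,2$.

Platform $k$ can make at most $q(p_k)$ matches, and the two together at most $Q$, where
$$q(p)=\min\{c(p),w(\gamma p)\},\qquad Q=\min\big\{c(\min\{p_1,p_2\}),\,w(\gamma\max\{p_1,p_2\})\big\}.$$
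Define
$$T=T(p_1,p_2)=\min\Big\{\frac{q(p_1)}{\beta_1},\ \frac{q(p_2)}{\beta_2},\ Q\Big\}.\tag{1}$$

**Theorem 1 (Routing of users).** *Under Assumptions 1–3, the unique solution of (S) is $c_k=w_k=\beta_kT$ for $k=1,2$.*

**Proof.** Put $U=\beta_1u_1+\beta_2u_2>0$. By (1) the stated point is feasible, and its value is $UT$.

Take any feasible point and let $C=c_1+c_2$. Let $z=\min_k n_k/\beta_k$, attained at $k=i$. Then
$$\beta_kz\le n_k\le c_k=\beta_kC\qquad(k=1,2),\tag{2}$$
so $z\le C$. Also $z\le T$, because $\beta_kz\le n_k\le q(p_k)$ and $z\le n_1+n_2\le Q$.

Platform $i$ makes $\beta_iz$ matches and leaves $\beta_i(C-z)$ customers unmatched. Platform $j$ makes at most $\beta_jC$ matches. Dropping the other penalties and using Assumption 3 gives
$$W\le u_i\beta_iz+u_j\beta_jC-d_c\beta_i(C-z)=Uz-(\beta_id_c-\beta_ju_j)(C-z)\le UT.$$

If $W=UT$, then $C=z=T$, so $n_k=c_k=\beta_kT$ by (2). In that case $W=UT-d_w\sum_k(w_k-n_k)$, which forces $w_k=n_k$. ∎

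It remains to record the four values of $T$. Set
$$a=q(p_{\rm L}),\qquad b=q(p_{\rm H}),\qquad M=\min\{c(p_{\rm L}),w(\gamma p_{\rm H})\},\qquad r=\frac ba,\qquad s=\frac bM.$$
Let $T_i$ be the value of $T$ when Platform $i$ plays L and Platform $j$ plays H. Since $Q=q(p)$ when both prices equal $p$, formula (1) gives
$$T(p_{\rm L},p_{\rm L})=a,\qquad T_i=\min\Big\{\frac a{\beta_i},\frac b{\beta_j},M\Big\},\qquad T(p_{\rm H},p_{\rm H})=b.\tag{3}$$

By Assumption 1, $w(\gamma p)<c(p)$ for $p<p_{\rm bal}$, and the reverse holds for $p>p_{\rm bal}$. Together with strict monotonicity, this gives Table 1. It uses the ratios of [1],
$$\rho=\frac{c(p_{\rm H})}{w(\gamma p_{\rm L})},\qquad \rho_{\rm w}=\frac{w(\gamma p_{\rm L})}{w(\gamma p_{\rm H})},\qquad \rho_{\rm c}=\frac{c(p_{\rm H})}{c(p_{\rm L})}.$$

| Market | $a$ | $b$ | $M$ | $r$ | $s$ |
|---|---|---|---|---|---|
| Supply limited: $p_{\rm H}\le p_{\rm bal}$ | $w(\gamma p_{\rm L})$ | $w(\gamma p_{\rm H})$ | $M=b>a$ | $1/\rho_{\rm w}$ | $1$ |
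| Demand limited: $p_{\rm bal}\le p_{\rm L}$ | $c(p_{\rm L})$ | $c(p_{\rm H})$ | $M=a>b$ | $\rho_{\rm c}$ | $\rho_{\rm c}$ |
| $p_{\rm L}<p_{\rm bal}<p_{\rm H}$ | $w(\gamma p_{\rm L})$ | $c(p_{\rm H})$ | $M>\max\{a,b\}$ | $\rho$ | $\max\{\rho_{\rm c},\rho\rho_{\rm w}\}$ |

*Table 1: The parameters in each market condition. In every row, $M\ge\max\{a,b\}$.*

## 4 Equilibrium strategies for throughput competition

By Theorem 1, the throughput of Platform $i$ is $\beta_iT$. The two platforms thus rank all price pairs in the same way.

**Theorem 2 (Throughput equilibria).** *Let $\beta\in(0,1)$ and let Assumptions 1–3 hold. Every price pair maximizing $T$ is a NE of the throughput game, so a NE exists. Moreover:*

1. *(L, L) is a NE iff the market is demand limited or $r\le\beta\le1-r$.*
2. *(L, H) is a NE iff $1-r\le\beta\le 1/r$.*
3. *(H, L) is a NE iff $1-1/r\le\beta\le r$.*
4. *(H, H) is a NE iff the market is supply limited or $1/r\le\beta\le1-1/r$.*

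Appendix A proves this theorem together with the next one.

## 5 Equilibrium strategies for revenue competition

The revenue of Platform $i$ is $(1-\gamma)\beta_ip_iT$. The equilibria are now decided by comparing the price ratio $f=p_{\rm L}/p_{\rm H}<1$ with the thresholds $r/\beta$, $r/(1-\beta)$ and
$$y_1=\max\{r\beta,\ 1-\beta,\ s\},\qquad y_2=\max\{r(1-\beta),\ \beta,\ s\}.$$

**Theorem 3 (Revenue equilibria).** *Let $\beta\in(0,1)$ and let Assumptions 1–3 hold. Every price pair maximizing $p_1p_2T$ is a NE of the revenue game, so a NE exists. Moreover:*

1. *(L, L) is a NE iff $f\ge\max\{r/\beta,\ r/(1-\beta)\}$.*
2. *(L, H) is a NE iff $y_1\le f\le r/(1-\beta)$.*
3. *(H, L) is a NE iff $y_2\le f\le r/\beta$.*
4. *(H, H) is a NE iff $f\le\min\{y_1,y_2\}$.*

**Remark.** Neither the proof of Theorem 1 nor the existence argument uses the restriction to two prices. Both games therefore have a NE when each platform has any nonempty finite set of positive prices, provided Assumptions 2 and 3 hold at every price pair.

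## 6 Discussion

Substituting the rows of Table 1 into Theorems 2 and 3 returns the equilibrium theorems of [1] for fixed loyalty. We carry this out, and then turn to price dependent loyalty.

### 6.1 Supply limited market

Here $r=1/\rho_{\rm w}>1$ and $s=1$.

1. For throughput, (H, H) is always a NE and (L, L) never is. The pair (L, H) is a NE iff $\beta\le\rho_{\rm w}$, and (H, L) is one iff $\beta\ge1-\rho_{\rm w}$. This is [1, Theorem 3].
2. For revenue, all four thresholds are at least $1$ and so exceed $f$. Hence (H, H) is the unique NE, which is [1, Theorem 6].

### 6.2 Demand limited market

Here $r=s=\rho_{\rm c}<1$.

1. For throughput, (L, L) is always a NE and (H, H) never is. The pair (L, H) is a NE iff $\beta\ge1-\rho_{\rm c}$, and (H, L) is one iff $\beta\le\rho_{\rm c}$. This is [1, Theorem 4].
2. For revenue, $y_1=\max\{1-\beta,\rho_{\rm c}\}$ and $y_2=\max\{\beta,\rho_{\rm c}\}$, so Theorem 3 gives [1, Table 9 and Theorem 7]. That table caps $\rho_{\rm c}/\beta$ and $\rho_{\rm c}/(1-\beta)$ at $1$, which has no effect because $f<1$.

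### 6.3 Market with $p_{\rm L}<p_{\rm bal}<p_{\rm H}$

Here $r=\rho$ and $s=\max\{\rho_{\rm c},\rho\rho_{\rm w}\}$.

1. For throughput, Theorem 2 becomes [1, Theorem 2].
2. For revenue,
$$\frac1{y_i}=\min\Big\{\frac1{\beta_j},\frac1{\rho_{\rm c}},\frac1{\rho\beta_i},\frac1{\rho\rho_{\rm w}}\Big\},$$
so Theorem 3 gives [1, Table 12 and Theorem 8].

### 6.4 Market with price dependent customer loyalty

A variant in [1] lets the shares depend on the prices. They are $1/2$ each at equal prices. Otherwise the cheaper platform has share $1/2+t$, where $0\le t\le 1/2$. The symmetry argument of [1] for this variant is already short, and we include it in our notation only for completeness. With the convention $b/0=\infty$, put
$$T^*=\min\Big\{\frac a{1/2+t},\ \frac b{1/2-t},\ M\Big\}.$$

**Theorem 4.** *In this variant, let Assumptions 1 and 2 hold, and let Assumption 3 hold at each price pair where both shares are positive. Put $\theta=1$ for throughput and $\theta=f$ for revenue. Then (L, L) is a NE iff $\theta a\ge(1-2t)T^*$, and (H, H) is a NE iff $b\ge\theta(1+2t)T^*$. Each of (L, H) and (H, L) is a NE iff both inequalities hold with $\le$ in place of $\ge$. In particular, a NE exists.*

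**Proof.** By Theorem 1, each platform has throughput $a/2$ at (L, L) and $b/2$ at (H, H). At unequal prices, the cheaper platform $i$ has throughput $(1/2+t)T^*$ and its rival has $(1/2-t)T^*$. For $t<1/2$ this is again Theorem 1. For $t=1/2$ we have $c_j=0$, so $W\le u_in_i\le u_ia$. The bound is attained at $c_i=w_i=a$, $w_j=0$, so every optimum has $n_i=a=T^*$.

Up to a positive constant, a platform's payoff is its throughput times $\theta$ if it plays L, and its throughput if it plays H. The two stated inequalities thus say that L is a best reply to L and that H is a best reply to H. Their reverses say that H is a best reply to L and that L is a best reply to H. ∎

## 7 Summary

Under Assumptions 1–3, a fixed loyalty gives each platform a constant share of one volume $T$. The throughput and revenue games then have the ordinal potentials $T$ and $p_1p_2T$. Maximizing the potential proves the existence theorem of Sood, Kulkarni and Moharir, and comparing its values gives their characterization.

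## Appendix

### A Proof of Theorems 2 and 3

Let $e=0$ for throughput and $e=1$ for revenue, and define
$$\Phi(p_1,p_2)=(p_1p_2)^e\,T(p_1,p_2).$$

*Existence.* By Theorem 1, the payoff of Platform $i$ is
$$\big((1-\gamma)p_i\big)^e\beta_iT=\beta_i\Big(\frac{1-\gamma}{p_j}\Big)^{e}\,\Phi .$$
The factor in front of $\Phi$ is positive and does not depend on $p_i$. So a price pair is a NE iff no change of a single price increases $\Phi$. There are finitely many price pairs, so $\Phi$ has a maximizer, and every maximizer is a NE.

*Characterization.* Put $\theta=f^e$, $\sigma_1=({\rm L,H})$ and $\sigma_2=({\rm H,L})$. The changes of a single price are exactly the moves between some $\sigma_i$ and one of (L, L), (H, H). By (3),
$$\frac{\Phi(\sigma_i)}{\Phi({\rm L,L})}=\frac{x_i}{\theta},\qquad \frac{\Phi({\rm H,H})}{\Phi(\sigma_i)}=\frac{y_i}{\theta},$$
where
$$x_i=\frac{T_i}a=\min\Big\{\frac1{\beta_i},\frac r{\beta_j},\frac Ma\Big\},\qquad y_i=\frac b{T_i}=\max\{r\beta_i,\ \beta_j,\ s\}.$$
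These $y_i$ are the thresholds of Section 5. Hence
$$
\begin{aligned}
({\rm L,L})\text{ is a NE}&\iff \theta\ge\max\{x_1,x_2\},\\
\sigma_i\text{ is a NE}&\iff y_i\le\theta\le x_i,\\
({\rm H,H})\text{ is a NE}&\iff \theta\le\min\{y_1,y_2\}.
\end{aligned}\tag{4}
$$

For revenue, $\theta=f<1$. The terms $1/\beta_i$ and $M/a$ strictly exceed $f$, so $x_i$ may be replaced by $r/\beta_j$ in (4). This is Theorem 3.

For throughput, $\theta=1$. Since $\beta_1,\beta_2<1$ and $M\ge\max\{a,b\}$,
$$
\begin{aligned}
x_i\ge1&\iff\beta_j\le r, &\qquad x_i\le1&\iff \beta_j\ge r\ \text{ or }\ M=a,\\
y_i\le1&\iff\beta_i\le1/r, &\qquad y_i\ge1&\iff\beta_i\ge1/r\ \text{ or }\ M=b.
\end{aligned}
$$
By Table 1, $M=a$ exactly when the market is demand limited, and $M=b$ exactly when it is supply limited. Inserting these equivalences in (4) gives Theorem 2. ∎
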